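\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hmargin=1in,vmargin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}^{\textup{P\L}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Interpolation and Exact Performance Estimation\\ under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
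\maketitle

\begin{abstract}
Performance estimation for $L$-smooth functions with the $\mu$-Polyak--\L{}ojasiewicz (P\L{}) property has relied on constraints that are only necessary, with no general bound on what they lose. We give necessary and sufficient interpolation conditions for this class in unrestricted dimension. They add proximal points of averages to the sample and impose the usual inequalities on the enlarged sample. For each $\varepsilon>0$ we obtain a semidefinite program (SDP), of size polynomial in the number of sample points, that is feasible for every sample from the class. Conversely, its feasibility yields an exact finite-dimensional interpolant with constants $\mu/(1+\varepsilon)$ and $(1+\varepsilon)L$. The degree of the polynomial is very large but depends only on $\varepsilon$. All these SDPs are feasible if and only if the sample has an interpolant with the exact constants on a Hilbert space. Consequently, the true worst case of every fixed-step method is the limit of an explicit sequence of SDP values. We also show that the usual inequalities alone give an interpolant with constants $\varepsilon\mu/16$ and $(1+\varepsilon)L$ in one extra dimension. The order in $\varepsilon$ is optimal, and the extra dimension is needed.
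\end{abstract}

\section{Introduction}\label{s:intro}

The performance estimation problem (PEP) of Drori and Teboulle~\cite{DT14} searches for the function on which a given method behaves worst. A first-order method sees only finitely many triples $(x_i,g_i,f_i)$ of points, gradients and values. The search therefore reduces to a finite problem once we know which triples come from the function class. For smooth convex, strongly convex and general smooth functions, interpolation theorems answer this question and turn the PEP into a semidefinite program (SDP)~\cite{THG17,THG17b}.

We study the question under the Polyak--\L{}ojasiewicz (P\L{}) inequality~\cite{P63,KNS16}, a standard assumption for linear convergence without convexity. Function values are always measured from the optimal value. For a real Hilbert space $\HH$ and $0<\mu<L$, let
\[
\FF_{\mu,L}(\HH):=\bigl\{f:\HH\to[0,\infty)\ \big|\ \nabla f\text{ is $L$-Lipschitz},\ \ \|\nabla f(x)\|^2\geq2\mu f(x)\text{ for all }x\bigr\}.
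\]
Every member has infimum $0$, because a gradient step with stepsize $1/L$ multiplies $f$ by at most $1-\mu/L$. A \emph{fixed-step method} is a recursion
\begin{equation}\label{eq:method}
x_k=x_0-\sum_{j<k}t_{k,j}\,g_j,\qquad g_j=\nabla f(x_j),\qquad 1\leq k\leq N,
\end{equation}
with prescribed real coefficients. Gradient descent with any stepsize schedule and the usual momentum methods have this form. The worst-case performance of the method is
\[
\cR_N(\mu,L):=\sup\Bigl\{\frac{f(x_N)}{f(x_0)}\ \Big|\ d\geq1,\ f\in\FF_{\mu,L}(\RR^d),\ f(x_0)>0\Bigr\}.
\]
The coefficients $t_{k,j}$ are held fixed when $\mu$ and $L$ vary.

\subsection{From necessary conditions to interpolation}

The standard relaxation imposes smoothness on each pair of sample points and the P\L{} inequality at each sample point. We call it the \emph{pairwise SDP} and denote its value by $\overline\cR_N(\mu,L)$. Abbaszadehpeivasti, de Klerk and Zamani~\cite{AKZ23} solved it for one gradient step. Hong and Ling~\cite{HL26} found its value at every horizon for constant stepsizes up to $\sqrt3/L$, and its asymptotic rate for all stepsizes below $2/L$.

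These values are only upper bounds on $\cR_N$, and they can be strictly too large~\cite{CK26}. The obstruction is that smoothness can force a small gradient at a point outside the sample. Hong and Ling single out an interpolation characterization as the central missing ingredient, and Cortild and Ketels~\cite{CK26} raise the same problem. We address it in the following form.
\begin{center}
\emph{Which finite samples come from a smooth P\L{} function,\\ and can SDPs recover the true worst case of an arbitrary fixed-step method?}
\end{center}

\subsection{Our contributions}

As usual in performance estimation, the dimension is unrestricted. An interpolant may thus be defined on a larger space than the sample.

\begin{enumerate}
\item \textbf{An interpolation theorem.}
For each $m$ we define an explicit semidefinite system, called level $m$, that every sample from the class satisfies. Any sample satisfying it is interpolated exactly, in finite dimension, with constants within a factor $1+O(1/m)$ of $\mu$ and $L$. This loss does not depend on the sample, its size, its dimension or $L/\mu$. All levels hold if and only if an interpolant with the exact constants exists on a Hilbert space (Theorem~\ref{thm:main}).

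\item \textbf{The loss in the pairwise conditions.}
Every nonnegative $L$-smooth function on $\RR^d$ is the restriction of a member of $\FF_{\varepsilon\mu/16,(1+\varepsilon)L}(\RR^{d+1})$, for any $\varepsilon\in(0,1]$. The gradient is unchanged wherever the $\mu$-P\L{} inequality already holds. Hence the pairwise conditions are sufficient up to universal constants. The order in $\varepsilon$ cannot be improved (Theorem~\ref{thm:pair}).

\item \textbf{Performance estimation for every fixed-step method.}
The level-$m$ SDP values converge to $\cR_N(\mu,L)$ with error $O(m^{-1/2})$. At a fixed level, the SDP value lies between the true worst cases of two nearby classes, for all horizons at once. Every feasible point, including those of the pairwise SDP, is the trajectory of an explicit P\L{} function (Corollary~\ref{cor:pep}).
\end{enumerate}

At a fixed level the SDP has polynomial size, but the degree is far too large for direct computation. The result shows that one explicit family of constraints is complete. Every subfamily still gives valid upper bounds.

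\subsection{Related work}

Interpolation by $L$-smooth functions goes back to Wells~\cite{W73}. It was brought to performance estimation in~\cite{THG17b}, and a version with a lower bound on the function appears in~\cite{DS20}. Formulas for smooth interpolants through sup- and inf-convolutions are given in~\cite{DHLL18}. Moreau envelopes are used in~\cite{CCSW22} to obtain the sharp rate of the proximal point method under the P\L{} inequality. The representation in Section~\ref{s:envelope} follows these ideas.

The idea of strengthening constraints by adding points is due to Rubbens and Hendrickx~\cite{RH26} and Rubbens, Hendrickx and Taylor~\cite{RHT26}. The first paper relates interpolation to the possibility of extending a sample by one point. The second turns this into a strengthening procedure and derives stronger necessary inequalities for smooth P\L{} functions. What is new here is a sufficiency theorem for a prescribed finite set of added points, with a uniform bound on the loss. Gram matrices indexed by formal expressions, with a Hilbert space in the limit, also appear in the hierarchy of~\cite{NPA08} for quantum correlations. Our discretization uses Maurey's sampling argument~\cite{Pi81}.

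The sharpest rates for gradient descent that we found in the literature are those of Cortild and Ketels~\cite{CK26}. For a constant stepsize $t$ with $Lt\in(0,1]\cup[2-\mu/L,2)$, they prove that the exact factor is $\max\{1-\mu t,Lt-1\}^2$. Their two-point inequality characterizes the P\L{} property of a smooth function when it is imposed on the whole space. They leave interpolation of finite samples open. Yue, Fang and Lin~\cite{YFL23} construct particular P\L{} functions for oracle lower bounds, whereas Theorem~\ref{thm:pair} starts from an arbitrary smooth function.

Section~\ref{s:prelim} defines the SDPs. Section~\ref{s:main} states the results and constructs the interpolants. Supporting lemmas are proved in the appendices.

\subsection{Notation}

We write $\kappa:=L/\mu$ and $t_+:=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A \emph{sample} is a finite nonempty family $(x_i,g_i,f_i)_{i\in I_0}$ in $\RR^d\times\RR^d\times\RR$. We identify $\RR^d$ with a subspace of any larger space by padding with zeros. A function $F$ on that space \emph{interpolates} the sample if $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$. In particular, its derivatives in the new directions must vanish at the sample points.

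A function $H$ is $\ell$-weakly convex if $H+\frac\ell2\|\cdot\|^2$ is convex, and $\partial H$ denotes the Fr\'echet subdifferential. If $H+q$ is convex for a quadratic form $q$ and $H(w)$ is finite, then
\begin{equation}\label{eq:subgrad}
\xi\in\partial H(w)\iff H(w')\geq H(w)+\lag\xi,w'-w\rag-q(w'-w)\quad\text{for all }w'.
\end{equation}

\subsection{Disclosure of AI assistance}

This manuscript, including its proofs, was produced by an AI model. No step relies on numerical experiments.

\section{Preliminaries and PEP}\label{s:prelim}

\subsection{Smooth interpolation and Moreau envelopes}\label{s:envelope}

To a triple $(x_i,g_i,f_i)$ we attach
\[
y_i:=x_i-\frac{g_i}{L},\qquad h_i:=f_i-\frac{\|g_i\|^2}{2L}.
\]
Every sample from a function in $\FF_{\mu,L}(\HH)$ satisfies, for all $i$ and $j$,
\begin{align}
&h_j\geq h_i+\lag g_i,y_j-y_i\rag-\frac L4\|y_j-y_i\|^2,\tag{C1}\label{C1}\\
&\frac1{2L}\|g_i\|^2\leq f_i\leq\frac1{2\mu}\|g_i\|^2.\tag{C2}\label{C2}
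\end{align}
Indeed, expanding~\eqref{C1} gives the usual inequality for $L$-smooth functions~\cite{THG17b},
\begin{equation}\label{eq:sym}
f_j-f_i-\frac12\lag g_i+g_j,x_j-x_i\rag\geq\frac1{4L}\|g_j-g_i\|^2-\frac L4\|x_j-x_i\|^2.
\end{equation}
The left inequality in~\eqref{C2} holds for every nonnegative $L$-smooth $f$ by the descent lemma. It also shows that $\sqrt{2f}$ is $\sqrt L$-Lipschitz for such $f$.

All our interpolants are Moreau envelopes. The following standard facts are proved in Appendix~\ref{app:env}.

\begin{lemma}\label{lem:env}
Let $1/2\leq\ell<1$, and let $H:\RR^D\to(-\infty,\infty]$ be proper, lower semicontinuous and $\ell$-weakly convex. Define
\[
F(X):=\min_w\Bigl\{H(w)_++\tfrac12\|X-w\|^2\Bigr\}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ is nonnegative and $\frac{\ell}{1-\ell}$-smooth. The unique minimizer is $w=X-\nabla F(X)$.
\item Let $\xi=\nabla F(X)$ and $w=X-\xi$. Then either $2F(X)=\|\xi\|^2$, or $\xi\in\partial H(w)$ and $2F(X)=2H(w)+\|\xi\|^2$.
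\item If $H(w)\geq0$ and $\xi\in\partial H(w)$, then $\nabla F(w+\xi)=\xi$ and $F(w+\xi)=H(w)+\frac12\|\xi\|^2$.
\end{enumerate}
\end{lemma}

Dividing values and gradients by $L$ leaves $x_i$ and $y_i$ unchanged, so we may assume $L=1$ and $\mu=1/\kappa$ when convenient. For a sample satisfying~\eqref{C1} and~\eqref{C2} with $L=1$, set
\begin{equation}\label{eq:h}
h(y):=\max_i\Bigl(h_i+\lag g_i,y-y_i\rag-\tfrac14\|y-y_i\|^2\Bigr)_+.
\end{equation}
This function is finite, nonnegative and $\frac12$-weakly convex, with $h(y_i)=h_i$ and $g_i\in\partial h(y_i)$. By Lemma~\ref{lem:env}, its envelope is a nonnegative $1$-smooth interpolant. In general that interpolant is not P\L{}.

\subsection{The pairwise SDP and its extensions}

Fix an integer $m\geq100$ and put
\[
K:=m^2,\qquad M:=2^{m^8}.
\]
Starting from the index set $I_0$ of the sample, define
\[
I_{j+1}:=I_0\sqcup(I_j)^M,\qquad 0\leq j\leq K.
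\]
Thus each new index is an $M$-tuple of earlier indices, with repetitions allowed. By induction $I_j\subseteq I_{j+1}$, and $|I_{K+1}|\leq(2|I_0|)^{M^{K+1}}$.

\begin{definition}
A \emph{level-$m$ extension} of a sample is a family $(x_i,g_i,f_i)_{i\in I_{K+1}}$ in some $\RR^D\supseteq\RR^d$ that agrees with the sample on $I_0$, satisfies~\eqref{C1} and~\eqref{C2} on $I_{K+1}$, and obeys
\begin{equation}
y_\alpha+\frac{g_\alpha}{mL}=\frac1M\sum_{k=1}^My_{i_k}\qquad\text{for every }\alpha=(i_1,\dots,i_M)\in I_{K+1}\setminus I_0.\tag{C3}\label{C3}
\end{equation}
\end{definition}

For $L=1$, condition~\eqref{C3} says that $y_\alpha$ is the proximal point, for the function~\eqref{eq:h} and the parameter $1/m$, of an average of earlier points. It expresses $y_\alpha$ recursively as a fixed linear combination of the sample vectors and the new gradients. Hence~\eqref{C1} and~\eqref{C2} are linear in the values $f_i$ and in the Gram matrix of these vectors. Any positive semidefinite matrix with the prescribed sample block is realized by vectors that extend the sample. The existence of a level-$m$ extension is therefore an SDP feasibility problem, and one can take $D\leq d+|I_{K+1}|$.

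For the method~\eqref{eq:method}, let $I_0=\{0,\dots,N\}$ and substitute $x_k=-\sum_{j<k}t_{k,j}g_j$. The two SDP values we consider are
\begin{align*}
\overline\cR_N(\mu,L)&:=\sup\{f_N\mid f_0=1,\ \text{\eqref{C1} and \eqref{C2} hold on }I_0\},\\
\cR^{(m)}_N(\mu,L)&:=\sup\{f_N\mid f_0=1,\ \text{\eqref{C1}, \eqref{C2} and \eqref{C3} hold on }I_{K+1}\}.
\end{align*}
For gradient descent with $0<t<2/L$, the first is the full pairwise value studied in~\cite{HL26}.

\section{Main theorems}\label{s:main}

For $m\geq100$, write
\[
\mu_m:=\frac{\mu}{1+11/m},\qquad L_m:=\Bigl(1+\frac5m\Bigr)L.
\]

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $0<\mu<L$ and consider a sample in $\RR^d$.
\begin{enumerate}
\item \textbf{Finite levels.} Let $m\geq100$. If a function in $\FF_{\mu,L}(\HH)$ interpolates the sample, then the sample has a level-$m$ extension. If the sample has a level-$m$ extension in $\RR^D$, then a function in $\FF_{\mu_m,L_m}(\RR^{D+1})$ interpolates it.

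\item \textbf{Exact characterization.} The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The sample has a level-$m$ extension for every $m\geq100$.
\item The sample is interpolated by a function in $\FF_{\mu,L}(\HH)$ for some separable Hilbert space $\HH\supseteq\RR^d$.
\item For every $\varepsilon>0$, it is interpolated by a function in $\FF_{\mu/(1+\varepsilon),(1+\varepsilon)L}(\RR^D)$ for some $D\geq d$.
\item For every $\varepsilon>0$, there are $D\geq d$ and $F\in\FF_{\mu,L}(\RR^D)$ with $|F(x_i)-f_i|\leq\varepsilon$ and $\|\nabla F(x_i)-g_i\|\leq\varepsilon$ for all $i\in I_0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The next theorem describes what remains true when no points are added.

\begin{theorem}[\bf Pairwise conditions]\label{thm:pair}
Let $0<\mu<L$ and $0<\varepsilon\leq1$.
\begin{enumerate}
\item For every $L$-smooth $f:\RR^d\to[0,\infty)$ there is $F\in\FF_{\varepsilon\mu/16,(1+\varepsilon)L}(\RR^{d+1})$ such that $F(x,0)=f(x)$ for all $x$, and
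\[
\nabla F(x,0)=(\nabla f(x),0)\qquad\text{whenever }\|\nabla f(x)\|^2\geq2\mu f(x).
\]
In particular, every sample in $\RR^d$ satisfying~\eqref{C1} and~\eqref{C2} is interpolated by a function in this class.

\item There is a two-point sample in $\RR$, satisfying~\eqref{C1} and~\eqref{C2}, for which every interpolant in $\FF_{\mu',(1+\varepsilon)L}(\HH)$ has $\mu'\leq3\varepsilon\mu$. This sample has no smooth P\L{} interpolant on $\RR$, whatever the constants.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Performance estimation]\label{cor:pep}
For every fixed-step method and all $N\geq1$, $m\geq100$ and $0<\varepsilon\leq1$,
\begin{align}
\cR_N(\mu,L)&\leq\cR_N^{(m)}(\mu,L)\leq\cR_N(\mu_m,L_m),\label{eq:sand1}\\
\cR_N(\mu,L)&\leq\overline\cR_N(\mu,L)\leq\cR_N\bigl(\varepsilon\mu/16,(1+\varepsilon)L\bigr).\label{eq:sand2}
\end{align}
Moreover, $\cR_N^{(m)}(\mu,L)=\cR_N(\mu,L)+O(m^{-1/2})$ as $m\to\infty$, with a constant depending on the method, $N$, $\mu$ and $L$. Allowing functions on Hilbert spaces does not increase $\cR_N(\mu,L)$.
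\end{corollary}

\paragraph{Comparisons with existing works}
The constraints in~\cite{AKZ23,HL26,RHT26,CK26} give upper bounds on $\cR_N$. The right-hand inequalities in~\eqref{eq:sand1} and~\eqref{eq:sand2} go in the other direction. Their constants do not depend on $N$, so they pass to asymptotic linear rates by taking $N$th roots.

The added points are needed for exactness. For one gradient step with $t=1/L$, the pairwise value is $(2\kappa-2)/(2\kappa+1)$~\cite{AKZ23,HL26}, while the true value is the smaller number $(1-1/\kappa)^2$~\cite{CK26}. By Corollary~\ref{cor:pep}, our constraints close such gaps in the limit for every fixed-step method.

Hong and Ling show that their optimal SDP data for $t\leq1/L$ are not realized by a one-dimensional function of the class. They note that this leaves higher dimensions open. That observation is the starting point of this paper: both of our constructions repair the P\L{} inequality with a new coordinate.

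\paragraph{Brief discussion on the constructions}
We add a coordinate $z\geq0$ and subtract $z^2/4$ from the weakly convex function $h$. This does not increase the weak convexity constant, and it creates a slope $z/2$ in the new direction. Truncation at zero restores nonnegativity. The task is to make the new slope large where $h$ may violate the P\L{} inequality, while keeping it zero at the sample. For Theorem~\ref{thm:pair} we prescribe this slope directly, at the cost of a constant factor. For Theorem~\ref{thm:main} we use a barrier that is nearly preserved by proximal steps, which costs almost nothing.

\subsection{Construction of the interpolant from a level-$m$ extension}

We take $L=1$ in this subsection. The parameter $\beta$ below trades accuracy at the sample for a better P\L{} constant. The choice $\beta=0$ gives exact interpolation.

\begin{proposition}\label{prop:main}
Suppose that a sample has a level-$m$ extension in $\RR^D$, where $m\geq100$. Let $s:=1/m$ and $0\leq\beta\leq1$. Then there is a $(1+5s)$-smooth function $F:\RR^{D+1}\to[0,\infty)$ with
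\begin{equation}\label{eq:PLF}
2F\leq(1+11s)\bigl(\kappa-\beta^2(\kappa-1)\bigr)\|\nabla F\|^2\qquad\text{on }\RR^{D+1}.
\end{equation}
For $i\in I_0$ and $\varphi_i:=h_i+\frac14\|y_i\|^2$, it satisfies
\begin{equation}\label{eq:fit}
|F(x_i)-f_i|\leq\beta^2(1+\varphi_i^2),\qquad\|\nabla F(x_i)-g_i\|^2\leq4\beta^2(1+\varphi_i^2).
\end{equation}
\end{proposition}

\noindent\textbf{Proof insights.}
A proximal step sends averages of points of generation $j$ to points of generation $j+1$. We weight the distance to generation $j$ by a slowly increasing factor and take the maximum over $j$. The resulting barrier $a$ grows by a factor of at most about $1+s$ in one proximal step. Lemma~\ref{lem:barrier} shows that penalizing the region $z<a(y)$ then preserves the slope of $h$. Where $a$ is small, $y$ is very close to a point at which~\eqref{C2} controls that slope. Where $a$ is large, the slope in $z$ suffices.

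Distances to finite sets are not weakly convex. Distances to convex hulls are convex, but they would introduce errors proportional to the diameter of the sample. Lemma~\ref{lem:dist} gives a substitute with a small \emph{relative} error at every scale. This is why the level does not depend on the sample.

Call $a:\RR^D\to[0,\infty)$ \emph{$\eta$-flat} if
\[
(y,z)\mapsto\tfrac12\bigl(a(y)-z\bigr)_+^2+\tfrac\eta2\|y\|^2\quad\text{is convex on }\RR^D\times[0,\infty).
\]
Such a function is continuous, as one sees by setting $z=0$. Nonnegative convex functions are $0$-flat. A finite-valued supremum of $\eta$-flat functions is $\eta$-flat. If $a$ is $\eta$-flat and $c>0$, then $ca$ is $c^2\eta$-flat.

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
Let $h$ be the function~\eqref{eq:h} built from all indices in $I_{K+1}$, and let $\varphi:=h+\frac14\|\cdot\|^2$. Define
\begin{equation}\label{eq:prox}
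u(y):=\min_{y'}\Bigl\{h(y')+\frac{\|y'-y\|^2}{2s}\Bigr\},\qquad G(y):=\frac{y-Jy}{s},\qquad\lambda:=\frac1{1-s/2},
\end{equation}
where $Jy$ is the unique minimizer. Put $P_j:=\{y_i:i\in I_j\}$. Let $V_j$ be the set of averages of $M$ points of $P_j$, with repetitions allowed.

If $j\leq K$, then~\eqref{C3} writes each $v\in V_j$ as $y_\alpha+sg_\alpha$ with $\alpha\in I_{j+1}$. Since $g_\alpha\in\partial h(y_\alpha)$, Lemma~\ref{lem:prox}(a) gives $Jv=y_\alpha$ and $G(v)=g_\alpha$. Also $2h_\alpha\leq(\kappa-1)\|g_\alpha\|^2$ by~\eqref{C2}. Therefore
\begin{equation}\label{eq:known}
J(V_j)\subseteq P_{j+1},\qquad 2u(v)\leq(\kappa-1+s)\|G(v)\|^2\quad\text{for }v\in V_j,\ 0\leq j\leq K.
\end{equation}

\step{The barrier.}
Let $\eta:=s^6/64$. We have $M=2^{m^8}\geq e^{512m^6}=e^{8/\eta}$. Lemma~\ref{lem:dist} thus provides $2$-Lipschitz, $\eta$-flat functions $\delta_j$ with
\begin{equation}\label{eq:delta}
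(1-\eta)\dist(\cdot,V_j)\leq\delta_j\leq\dist(\cdot,P_j),\qquad0\leq j\leq K.
\end{equation}
Set
\[
\omega_j:=\min\Bigl\{\frac s2\Bigl(1+\frac s4\Bigr)^j,\ \frac8{s^2}\Bigr\},\qquad
a:=\max\Bigl\{\beta\varphi,\ \max_{0\leq j\leq K}\omega_j\delta_j\Bigr\}.
\]
Since $(1+s/4)^K\geq e^{m/5}\geq16m^3$ for $m\geq100$, the last weight is $\omega_K=8/s^2$. The function $a$ is $s^2$-flat, because $\varphi$ is convex and $\omega_j^2\eta\leq s^2$.

\step{Growth along a proximal step.}
We claim that
\begin{equation}\label{eq:growth}
a(Jy)\leq(1+s)\,a(y)+s^2\|G(y)\|\qquad\text{for all }y.
\end{equation}
We check each term in the maximum. Lemma~\ref{lem:prox}(c) gives $\beta\varphi(Jy)\leq\lambda a(y)$, and $\lambda\leq1+s$. Since $\omega_0\delta_0$ is $s$-Lipschitz, $\omega_0\delta_0(Jy)\leq a(y)+s^2\|G(y)\|$. For $j\geq1$, use~\eqref{eq:known}, \eqref{eq:delta} and the $\lambda$-Lipschitz continuity of $J$:
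\[
\omega_j\delta_j(Jy)\leq\omega_j\dist(Jy,P_j)\leq\omega_j\lambda\dist(y,V_{j-1})
\leq\frac{1+s/4}{(1-s/2)(1-\eta)}\,\omega_{j-1}\delta_{j-1}(y).
\]
The fraction is at most $1+s$, since $s\leq1/100$ and $\eta\leq s^2$. This proves~\eqref{eq:growth}.

\step{The interpolant and its smoothness.}
Define
\begin{equation}\label{eq:H}
H(y,z):=h(y)-\frac{z^2}4+\frac1{2s}\bigl(a(y)-z\bigr)_+^2\quad(z\geq0),\qquad H(y,z):=+\infty\quad(z<0).
\end{equation}
By flatness, $H$ is $(\frac12+s)$-weakly convex. Let $F$ be the envelope obtained by applying Lemma~\ref{lem:env} to $H-\beta^2$. Its smoothness constant is at most $(1+2s)/(1-2s)\leq1+5s$.

\step{The P\L{} inequality.}
Fix $X\in\RR^{D+1}$, and let $\xi=\nabla F(X)$ and $(y,z)=X-\xi$. The coefficient in~\eqref{eq:PLF} is at least $1$. By Lemma~\ref{lem:env}(b), we may therefore assume that $\xi\in\partial H(y,z)$ and
\[
2F(X)=2H(y,z)-2\beta^2+\|\xi\|^2.
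\]
In view of~\eqref{eq:growth}, Lemma~\ref{lem:barrier} applies and gives
\begin{equation}\label{eq:three}
\|G(y)\|\leq(1+4s)\|\xi\|,\qquad a(y)\leq2\|\xi\|,\qquad2H(y,z)\leq2u(y)-\tfrac12a(y)^2+5s\|\xi\|^2.
\end{equation}
Let $v\in V_K$ be nearest to $y$, and let $r:=\|y-v\|$. Then $r\leq2a(y)/\omega_K\leq s^2\|\xi\|/2$. Put $c:=\kappa-1+s$, so that $c\geq s$. Lemma~\ref{lem:prox}(b) and~\eqref{eq:known} yield
\[
\sqrt{2u(y)}\leq\sqrt c\,\|G(v)\|+\frac r{\sqrt s}\leq\sqrt c\,\Bigl(\|G(y)\|+\frac{2r}s\Bigr)\leq\sqrt c\,(1+5s)\|\xi\|.
\]
Next, $u\leq h\leq\varphi$ implies $\frac14a^2+\beta^2\geq\beta a\geq\beta^2u$. Using $(1+5s)^2\leq1+11s$, we obtain
\begin{align*}
2F(X)&\leq2(1-\beta^2)u(y)+(1+5s)\|\xi\|^2\\
&\leq\bigl[(1-\beta^2)(\kappa-1+s)(1+11s)+1+5s\bigr]\|\xi\|^2\\
&\leq(1+11s)\bigl[(1-\beta^2)(\kappa-1)+1\bigr]\|\xi\|^2.
\end{align*}
This is~\eqref{eq:PLF}.

\step{Values and gradients at the sample.}
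Let $i\in I_0$. The number $F(x_i,0)$ is the minimum over $y$ and $z\geq0$ of
\[
\Theta(y,z):=\bigl(H(y,z)-\beta^2\bigr)_++\tfrac12\|y-x_i\|^2+\tfrac12z^2.
\]
Drop the positive part and the penalty in~\eqref{eq:H}, and use $g_i\in\partial h(y_i)$ and $x_i=y_i+g_i$. This gives
\[
\Theta(y,z)\geq f_i-\beta^2+\tfrac14\bigl(\|y-y_i\|^2+z^2\bigr).
\]
Every $\delta_j$ vanishes at $y_i$, so $a(y_i)=\beta\varphi_i$ and $\Theta(y_i,\beta\varphi_i)\leq f_i+\frac12\beta^2\varphi_i^2$. By Lemma~\ref{lem:env}(a), the minimizer of $\Theta$ lies at distance $\|\nabla F(x_i)-g_i\|$ from $(y_i,0)$. The two bounds on $\Theta$ now give~\eqref{eq:fit}.
\end{proof}

\subsection{Construction of the interpolant from the pairwise conditions}

\noindent\textbf{Proof insights.}
On the hyperplane $z=0$ we add a normal derivative proportional to the violation of the P\L{} inequality. The slack $\varepsilon$ in smoothness allows a proportionality factor of order $\sqrt\varepsilon$. We then extend the function so that, wherever the P\L{} inequality is not automatic, the gradient norm is at least the distance to the hyperplane. Smoothness carries the inequality from the hyperplane to these points.

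\begin{proof}[\bf Proof of Theorem~\ref{thm:pair}]
For item 1, rescale so that $(1+\varepsilon)L=1$. Then $\mu<L$ and $1/2\leq L<1$. Set
\[
\sigma:=\frac{\sqrt{1-L}}{2L},\qquad\psi(x):=\sigma\Bigl(\sqrt{2\mu f(x)}-\|\nabla f(x)\|\Bigr)_+,\qquad\hat g_x:=\bigl(\nabla f(x),-\psi(x)\bigr).
\]

\step{Data on the hyperplane.}
The Lipschitz constant of $\psi$ is at most $\sigma(\sqrt{\mu L}+L)\leq\sqrt{1-L}$. Hence, for any $x$ and $x'$,
\[
\frac1{4L}\|\nabla f(x')-\nabla f(x)\|^2-\frac L4\|x'-x\|^2\geq\frac14\|\hat g_{x'}-\hat g_x\|^2-\frac14\|x'-x\|^2.
\]
By~\eqref{eq:sym}, the triples $((x,0),\hat g_x,f(x))$ satisfy~\eqref{C1} with smoothness constant $1$. Put
\[
\hat y_x:=(x,0)-\hat g_x,\qquad\hat h_x:=f(x)-\tfrac12\|\hat g_x\|^2.
\]
We have $\hat h_x\geq0$, because $\|\nabla f\|^2\leq2Lf$ and $\psi^2\leq2\sigma^2\mu f\leq2(1-L)f$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:plane}
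2\mu f(x)\leq\bigl(\|\nabla f(x)\|+\psi(x)/\sigma\bigr)^2\leq(1+\sigma^{-2})\|\hat g_x\|^2.
\end{equation}

\step{The extension.}
For $w=(y,z)$ with $z\geq0$, let
\[
H(w):=\sup_{x\in\RR^d}\Bigl\{\hat h_x+\lag\hat g_x,w-\hat y_x\rag-\tfrac14\|w-\hat y_x\|^2\Bigr\},
\]
and let $H(w):=+\infty$ for $z<0$. This function is lower semicontinuous and $\frac12$-weakly convex. The last coordinate of $\hat y_x$ is $\psi(x)\geq0$, so~\eqref{C1} gives $H(\hat y_x)=\hat h_x$ and $\hat g_x\in\partial H(\hat y_x)$. By Lemma~\ref{lem:env}, the envelope $F$ is $1$-smooth, with $F(x,0)=f(x)$ and $\nabla F(x,0)=\hat g_x$. The normal derivative $-\psi(x)$ vanishes wherever the $\mu$-P\L{} inequality holds.

\step{The P\L{} inequality.}
Let $X=(x,\zeta)$, $\xi=(\xi_y,\xi_z)=\nabla F(X)$ and $(y,z)=X-\xi$. If $2F(X)=\|\xi\|^2$, there is nothing to prove. Otherwise $\xi\in\partial H(y,z)$.

Up to terms independent of $z$, the expression in the supremum equals $-z^2/4-\psi z/2$ with $\psi\geq0$. Thus $H(y,z)+z^2/4$ is nonincreasing in $z\geq0$, and so $\xi_z\leq-z/2\leq0$. It follows that $\zeta=z+\xi_z$ lies in $[\xi_z,-\xi_z]$. In particular, $|\zeta|\leq\|\xi\|$. Smoothness of $F$ between $X$ and $(x,0)$ now gives
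\[
\|\hat g_x\|\leq2\|\xi\|,\qquad2F(X)\leq2f(x)+3\|\xi\|^2.
\]
Combine this with~\eqref{eq:plane}, $\sigma^{-2}=4/(\varepsilon(1+\varepsilon))$ and $\mu\leq1/(1+\varepsilon)$:
\[
2F(X)\leq\Bigl(\frac{4(1+\sigma^{-2})}\mu+3\Bigr)\|\xi\|^2
\leq\frac1{\varepsilon\mu}\Bigl(4\varepsilon+\frac{16+3\varepsilon}{1+\varepsilon}\Bigr)\|\xi\|^2\leq\frac{16}{\varepsilon\mu}\|\xi\|^2.
\]
This proves the first assertion. For a sample, apply it to the nonnegative smooth interpolant of Section~\ref{s:envelope}.

\step{Sharpness.}
For item 2, take $L=1$ and the triples $(1,-1,\frac1{2\mu})$ and $(-1,1,\frac1{2\mu})$. They satisfy~\eqref{C2}. They also satisfy~\eqref{C1}, since they are sampled from $\frac1{2\mu}+\frac12(1-x^2)$. Let $F$ be a $(1+\varepsilon)$-smooth interpolant, and let $e$ be the unit vector of the original line. Adding the two inequalities $\|\nabla F(0)\pm e\|^2\leq(1+\varepsilon)^2$ gives $\|\nabla F(0)\|^2\leq3\varepsilon$. Smoothness also gives
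\[
F(0)\geq\frac1{2\mu}+1-\frac{1+\varepsilon}2\geq\frac1{2\mu}.
\]
Hence $\mu'\leq3\varepsilon\mu$. Finally, an interpolant on $\RR$ attains its maximum over $[-1,1]$ at an interior point. That point is stationary and has positive value, which excludes every P\L{} inequality.
\end{proof}

\begin{remark}[Failure of a method transfers to P\L{} functions]
Suppose that a method, run on a smooth function $f$ bounded below, produces points with $\sup_kf(x_k)<\infty$ and $\inf_k\|\nabla f(x_k)\|>0$. Then $f-\inf f+1$ satisfies a common P\L{} inequality at these points. Theorem~\ref{thm:pair} gives a smooth, globally P\L{} function with the same gradients and value differences along $(x_k,0)$. Its objective gap along this sequence is at least $1$. Any method that is unaffected by an added constant and an unused coordinate therefore fails on it too.

For example, Dai~\cite{D13} constructs a polynomial on $\RR^4$ on which BFGS, with unit steps satisfying the Wolfe conditions, has bounded iterates and gradients bounded away from zero. Multiply it by a compactly supported smooth function equal to $1$ near the iterates, and extend the initial BFGS matrix block-diagonally. We conclude that BFGS with Wolfe steps can fail to minimize a P\L{} function with Lipschitz gradient on $\RR^5$.
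\end{remark}

\subsection{Exact interpolation and convergence of the SDP values}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Assume $L=1$ and write $s=1/m$.

\step{Finite levels.}
Suppose that $f\in\FF_{\mu,1}(\HH)$ interpolates the sample. For every $v\in\HH$, the contraction $x\mapsto v+(1-s)\nabla f(x)$ has a fixed point. Proceeding by generations, let $x_\alpha$ be this fixed point when $v$ is the right-hand side of~\eqref{C3}, and sample $f$ at $x_\alpha$. Then~\eqref{C1}--\eqref{C3} hold. Only finitely many vectors are involved, so they lie in a finite-dimensional space containing $\RR^d$. The converse is Proposition~\ref{prop:main} with $\beta=0$. This proves item 1, and with it (b)$\Rightarrow$(a)$\Rightarrow$(c).

\step{Restoring the constants.}
For large $m$, apply Proposition~\ref{prop:main} with
\begin{equation}\label{eq:beta}
\beta^2:=\frac{17s\kappa}{\kappa-1}\leq1,\qquad\text{and set}\qquad\widetilde F:=\frac F{1+5s}.
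\end{equation}
The function $\widetilde F$ is $1$-smooth. Since $(1+5s)(1+11s)\leq1+17s$, inequality~\eqref{eq:PLF} gives
\[
2\widetilde F\leq(1+17s)(1-17s)\,\kappa\,\|\nabla\widetilde F\|^2\leq\kappa\|\nabla\widetilde F\|^2.
\]
Thus $\widetilde F\in\FF_{\mu,1}(\RR^{D+1})$. By~\eqref{eq:fit}, it matches the sample up to $O(m^{-1/2})$. Hence (a)$\Rightarrow$(d).

\step{Passing to the limit.}
Each of (c) and (d) supplies functions $F_n$ on spaces $\HH_n\supseteq\RR^d$ whose constants tend to $(\mu,1)$ and whose values and gradients at the $x_i$ tend to the sample. Fix a free ultrafilter $\mathcal U$. Let $\HH'$ be the Hilbert ultraproduct of the $\HH_n$. It consists of bounded sequences $(v_n)$, with inner product $\lim_{\mathcal U}\lag v_n,v'_n\rag$, modulo sequences of norm zero. Constant sequences embed $\RR^d$ in $\HH'$. Define
\[
F([v_n]):=\lim_{\mathcal U}F_n(v_n),\qquad T([v_n]):=[\nabla F_n(v_n)].
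\]
These maps are well defined, since $F_n$ and $\nabla F_n$ are bounded and Lipschitz on bounded sets, uniformly in $n$. Taking limits shows that $T$ is $1$-Lipschitz and that
\[
|F(v')-F(v)-\lag T(v),v'-v\rag|\leq\tfrac12\|v'-v\|^2,\qquad\|T(v)\|^2\geq2\mu F(v)\geq0.
\]
So $T=\nabla F$, and $F\in\FF_{\mu,1}(\HH')$ interpolates the sample. The smallest closed subspace $\HH\supseteq\RR^d$ with $T(\HH)\subseteq\HH$ is separable, because $T$ is continuous. Restricting $F$ to $\HH$ does not change its gradient there. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:pep}]
The map $f\mapsto c^{-2}f(x_0+c\,\cdot)$ preserves the class, the method and the performance ratio. We may therefore assume $x_0=0$ and $f(x_0)=1$. The left inequalities in~\eqref{eq:sand1} and~\eqref{eq:sand2} follow from the necessity of the constraints. They also hold for functions on Hilbert spaces. For the right inequalities, realize a feasible Gram matrix by vectors and apply Theorem~\ref{thm:main} or Theorem~\ref{thm:pair}. On the resulting interpolant, the method reproduces the sample.

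For convergence, normalize $L=1$ and take any feasible point at level $m$. Adding~\eqref{eq:sym} for the pairs $(0,k)$ and $(k,0)$ gives $\|g_k-g_0\|\leq\|x_k\|$. Also $\|g_0\|^2\leq2$. By~\eqref{eq:method}, \eqref{C2} and induction on $k$, the triples indexed by $0,\dots,N$ are bounded independently of $m$ and of the feasible point.

The function $\widetilde F$ in~\eqref{eq:beta} therefore matches these triples up to $O(m^{-1/2})$, uniformly. Run the method on $\widetilde F$ from $0$, obtaining iterates $\tilde x_k$. Since $\nabla\widetilde F$ is $1$-Lipschitz, induction gives $\|\tilde x_k-x_k\|=O(m^{-1/2})$ for $k\leq N$. Hence
\[
f_N\leq\frac{\widetilde F(\tilde x_N)}{\widetilde F(0)}+O(m^{-1/2})\leq\cR_N(\mu,L)+O(m^{-1/2}).
\]
Take the supremum over feasible points. Finally, the worst case over Hilbert spaces lies between $\cR_N$ and $\cR_N^{(m)}$ for every $m$, so it equals $\cR_N$.
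\end{proof}

\section{Concluding remarks}

In unrestricted dimension, pairwise smoothness and the pointwise P\L{} inequality characterize smooth P\L{} samples once they are also imposed at iterated proximal points of averages. Finitely many such points suffice for any fixed relative tolerance in $\mu$ and $L$, by a rule that does not depend on the sample. Without added points, the loss is a universal constant. The true worst case of every fixed-step method is thus a limit of SDP values, and SDP solutions yield nearly worst-case functions.

Three questions remain. First, our levels are much too large to solve, and it would be useful to identify small subfamilies that are accurate for particular methods. We do not claim that any finite level is exact. Second, we match the sample and the constants exactly at the same time only on a Hilbert space. We do not know whether finite dimension always suffices for this. Third, our interpolants have Lipschitz gradients but need not be twice differentiable. Interpolation by $\mathcal C^2$ P\L{} functions is a separate problem.

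\appendix
\section*{Appendix}

\section{Moreau envelopes and proximal points}\label{app:env}

\begin{proof}[\bf Proof of Lemma~\ref{lem:env}]
The function $H_+$ is $\ell$-weakly convex, so $\Theta:=H_++\frac12\|\cdot\|^2$ is $(1-\ell)$-strongly convex. Its conjugate $\Theta^*$ is convex and $\frac1{1-\ell}$-smooth, and $\nabla\Theta^*(X)$ is the unique minimizer in the definition of $F(X)$. Moreover $F=\frac12\|\cdot\|^2-\Theta^*$. Thus $\frac12\|\cdot\|^2-F$ and $F+\frac\ell{2(1-\ell)}\|\cdot\|^2$ are convex. Since $\frac\ell{1-\ell}\geq1$, this proves (a).

The minimizer is characterized by $X-w\in\partial H_+(w)$. If $H(w)\leq0$, then $2F(X)=\|\xi\|^2$. If $H(w)>0$, then $H_+=H$ near $w$ by lower semicontinuity. This proves (b). Finally, $\partial H(w)\subseteq\partial H_+(w)$ whenever $H(w)\geq0$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:prox}
Let $h:\RR^D\to[0,\infty)$ be such that $\varphi=h+\frac14\|\cdot\|^2$ is convex, and let $0<s\leq1$. With the notation~\eqref{eq:prox}:
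\begin{enumerate}[label=\textup{(\alph*)}]
\item $Jy=y'$ if and only if $(y-y')/s\in\partial h(y')$, and $J$ is $\lambda$-Lipschitz;
\item $G$ is $s^{-1}$-Lipschitz and $\sqrt{2u}$ is $s^{-1/2}$-Lipschitz;
\item $\varphi(Jy)\leq\lambda\varphi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $J$ is the gradient of the conjugate of $sh+\frac12\|\cdot\|^2$, a function that is $(1-s/2)$-strongly convex. This gives (a). Lemma~\ref{lem:env}, applied to $sh$ with $\ell=1/2$, shows that $u$ is nonnegative and $s^{-1}$-smooth with gradient $G$. This gives (b). For (c), the definition of $J$ and the identity $1/\lambda+s/2=1$ imply
\[
h(Jy)\leq h(y)-\frac{\|Jy-y\|^2}{2s},\qquad\frac14\|Jy\|^2\leq\frac\lambda4\|y\|^2+\frac{\|Jy-y\|^2}{2s}.
\]
Add these inequalities and use $h(y)\leq\lambda h(y)$.
\end{proof}

\section{Lemmas for Proposition~\ref{prop:main}}

Lemma~\ref{lem:dist} supplies the functions from which the barrier is built. Lemma~\ref{lem:barrier} bounds the subgradients of the penalized function from below.

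\begin{lemma}\label{lem:dist}
Let $0<\eta<1$, and let $M\geq e^{8/\eta}$ be an integer. Let $P\subset\RR^D$ be finite and nonempty, and let $V$ be the set of averages of $M$ points of $P$, with repetitions allowed. There is a $2$-Lipschitz, $\eta$-flat function $\delta$ such that
\[
(1-\eta)\dist(\cdot,V)\leq\delta\leq\dist(\cdot,P).
\]
\end{lemma}

\begin{proof}
For each $y^*\notin V$ we construct a $2$-Lipschitz, $\eta$-flat function that lies below $\dist(\cdot,P)$ and equals $(1-\eta)\dist(y^*,V)$ at $y^*$. The supremum of these functions is the required $\delta$. The Lipschitz and flatness constants are unchanged by translations and by the rescaling $a\mapsto\rho\,a(\cdot/\rho)$. We may therefore assume $y^*=0$ and $\dist(0,V)=1$. Put
\[
B:=e^{2/\eta},\qquad R:=2B/\eta,\qquad P':=\{p\in P:\|p\|\leq2R\}.
\]

\step{Separating the nearby points.}
Let $\bar p$ lie in the convex hull of $P'$. Draw $M$ independent points from a distribution on $P'$ with mean $\bar p$. Their average has mean squared distance at most $4R^2/M$ from $\bar p$. Hence some point of $V$ lies within $2R/\sqrt M$ of $\bar p$; this is Maurey's argument~\cite{Pi81}. Since $2/\eta\leq e^{1/\eta}$,
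\[
\frac{2R}{\sqrt M}\leq\eta\,(2/\eta)^2e^{-2/\eta}\leq\eta.
\]
Thus $\|\bar p\|\geq1-\eta$ on the whole hull. There is therefore a unit vector $\nu$ with
\begin{equation}\label{eq:sep}
\lag\nu,p\rag\geq1-\eta\qquad\text{for all }p\in P'.
\end{equation}
If $P'$ is empty, take any unit vector.

\step{A slowly bending function.}
Define $\chi:\RR\to\RR$ by $\chi(t)=t$ for $t\leq1$ and $\chi'(t)=(1-\frac\eta2\log t)_+$ for $t\geq1$. Its derivative is Lipschitz and vanishes for $t\geq B$. Moreover,
\[
0\leq\chi'\leq1,\qquad\chi(t)\leq\min\{t,B\},\qquad|t\chi''(t)|\leq\eta/2\quad\text{almost everywhere}.
\]
Let
\[
\psi(y):=\chi\bigl(1-\eta-\lag\nu,y\rag\bigr)-\frac B{R^2}\|y\|^2.
\]
Then $\psi(0)=1-\eta$, and $\psi\leq0$ outside the ball of radius $R$. Inside this ball $\|\nabla\psi\|\leq1+2B/R\leq2$. So $\psi_+$ is $2$-Lipschitz.

\step{Comparison with the distance.}
Suppose $\psi(y)>0$, so that $\|y\|<R$. For $p\in P'$, inequality~\eqref{eq:sep} gives $\psi(y)\leq\lag\nu,p-y\rag\leq\|p-y\|$. For $p\in P\setminus P'$, we have $\psi(y)\leq B\leq R\leq\|p-y\|$. Hence $\psi_+\leq\dist(\cdot,P)$.

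\step{Flatness.}
Restrict $\Psi(y,z):=\frac12(\psi(y)-z)_+^2$ to a segment in $\{z\geq0\}$ with constant velocity $(\dot y,\dot z)$. The restriction has a Lipschitz derivative. That derivative vanishes on $\{\psi\leq z\}$, so the second derivative vanishes almost everywhere on this set. On $\{\psi>z\}$, write $t=1-\eta-\lag\nu,y\rag$. There $0<\psi-z\leq\min\{t,B\}$, and almost everywhere
\[
\ddot\Psi\geq(\psi-z)\ddot\psi\geq-\Bigl(\frac\eta2+\frac{2B^2}{R^2}\Bigr)\|\dot y\|^2\geq-\eta\|\dot y\|^2.
\]
Since $(\psi_+-z)_+=(\psi-z)_+$ for $z\geq0$, the function $\psi_+$ is $\eta$-flat.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $h$ be as in Lemma~\ref{lem:prox} and let $0<s\leq1/100$. Let $a$ be $s^2$-flat and satisfy~\eqref{eq:growth}, and define $H$ by~\eqref{eq:H}. Then every $\xi\in\partial H(y,z)$ satisfies the three inequalities in~\eqref{eq:three}.
\end{lemma}

\begin{proof}
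Write $\xi=(\xi_y,\xi_z)$, $G=G(y)$ and $a=a(y)$. Set
\[
b:=\frac{(a-z)_+}s,\qquad p:=-\xi_z-\frac z2.
\]

\step{The slope in the new coordinate.}
The right derivative of $H$ in $z$ is $-z/2-b$, and it is at least $\xi_z$. Hence $p\geq b\geq0$ and $|\xi_z|=p+z/2$. It follows that
\begin{equation}\label{eq:pz}
a\leq z+sp\leq2|\xi_z|,\qquad pa\leq pz+sp^2\leq\bigl(\tfrac12+s\bigr)\xi_z^2,
\end{equation}
where we used $(p+z/2)^2\geq2pz$. This proves the second inequality in~\eqref{eq:three}.

\step{Testing the subgradient at a proximal point.}
Let $\tau:=sa+s^2\|G\|$. By~\eqref{eq:growth}, $a(Jy)-(z+\tau)\leq a-z$. The penalty at $(Jy,z+\tau)$ is thus no larger than at $(y,z)$, and
\[
H(Jy,z+\tau)-H(y,z)\leq h(Jy)-h(y)-\frac{z\tau}2-\frac{\tau^2}4.
\]
By flatness and $\frac12+s\leq1$, the function $H+\frac12\|y\|^2+\frac14z^2$ is convex. Since $Jy-y=-sG$, inequality~\eqref{eq:subgrad} gives
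\[
H(Jy,z+\tau)-H(y,z)\geq-s\lag\xi_y,G\rag+\xi_z\tau-\frac{s^2}2\|G\|^2-\frac{\tau^2}4.
\]
We combine the two bounds and then use~\eqref{eq:pz}, $p\leq|\xi_z|$ and Young's inequality:
\begin{equation}\label{eq:drop}
\begin{aligned}
h(y)-h(Jy)&\leq s\Bigl(\lag\xi_y,G\rag+pa+sp\|G\|+\frac s2\|G\|^2\Bigr)\\
&\leq\frac s2\Bigl((1+3s)\|\xi\|^2+(1+2s)\|G\|^2\Bigr).
\end{aligned}
\end{equation}
On the other hand, $G\in\partial h(Jy)$ implies $h(y)-h(Jy)\geq s(1-s/4)\|G\|^2$. Therefore
\[
(1-3s)\|G\|^2\leq(1+3s)\|\xi\|^2.
\]
As $1+3s\leq(1+4s)^2(1-3s)$, this proves the first inequality in~\eqref{eq:three}.

\step{The function value.}
We have $u(y)=h(Jy)+\frac s2\|G\|^2$. By~\eqref{eq:drop} and the bound on $\|G\|$,
\[
h(y)\leq u(y)+\frac s2(1+3s)\|\xi\|^2+s^2\|G\|^2\leq u(y)+s\|\xi\|^2.
\]
Either $b=0$ and $z\geq a$, or $z=a-sb$. In both cases $z^2\geq a^2-2sab\geq a^2-4s\|\xi\|^2$. Consequently,
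\[
2H(y,z)=2h(y)-\tfrac12z^2+sb^2\leq2u(y)-\tfrac12a^2+5s\|\xi\|^2,
\]
which is the third inequality.
\end{proof}

\end{document}
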